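\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}
\tcbset{colback=white,boxrule=1pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\SOA}{\mathsf{SOA}}
\newcommand{\Sq}{\mathsf{Square}}
\newcommand{\Filter}{\mathsf{Filter}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\sfat}{\operatorname{sfat}}

\title{Three Hypotheses Suffice for Optimal Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every class of Littlestone dimension $d$ has a randomized online learner that predicts with the majority vote of three concepts from the class and has expected regret $O(\sqrt{kd}+d)$, where $k$ is the loss of the best concept. The bound is independent of the horizon $T$, and is optimal for every class, even among unrestricted learners. In the realizable case it gives $O(d)$ mistakes. This was previously known with votes of up to $2^{O(d)}$ concepts (Hanneke, Livni and Moran, 2021), whereas a single concept may cost $\Theta(d\log T)$ (Chase and Mehalel, 2026). Three is the least possible number: we determine the worst-case regret with one or two concepts at every noise level, and it grows with $T$. For realizable regression, we show that the median of three functions attains the bound of Daskalakis and Golowich (2022) with no logarithmic factors.
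\end{abstract}

\section{Introduction}

Online classification \cite{Lit88} is a repeated game played over a concept class $\cH\subset\{0,1\}^{\cX}$. In round $t$ the learner commits to a distribution over classifiers. It then sees an example $(x_t,y_t)$ and pays the probability of misclassifying it. For a sequence $S$ of examples, let $\opt(S)$ be the least number of errors that a concept of $\cH$ makes on $S$. The \emph{regret} of the learner is its total loss minus $\opt(S)$. The sequence is \emph{realizable} if $\opt(S)=0$.

If the classifiers are unrestricted, the game is governed by the Littlestone dimension $d=\LD(\cH)$. The optimal loss on realizable sequences is $\Theta(d)$ \cite{Lit88}. The optimal regret over $T\ge d$ rounds is $\Theta(\sqrt{dT})$ \cite{BPS09,ABDMNY21}, and this was recently extended to arbitrary label spaces \cite{AB26}. More finely, the optimal regret on sequences with $\opt(S)\le k$ is $\Theta(\sqrt{kd}+d)$ for every class \cite{FHMM23}. The classifiers used in \cite{Lit88,FHMM23} compare dimensions of subclasses at each point, and need not resemble the concepts being learned.

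Hanneke, Livni and Moran \cite{HLM21} asked how simple the classifiers of an optimal learner can be. Two answers are known in the realizable case. The first keeps the optimal loss and uses large classifiers: majority votes achieve $O(d)$ mistakes, with a number of voters proportional to the dual VC dimension, which can be exponential in $d$ \cite{HLM21}. The second insists on a \emph{proper} learner, whose classifier is a single random concept. Daskalakis and Golowich \cite{DG22} achieved loss $O(d\log^6T)$ in this way. Chase and Mehalel \cite{CM26} improved it to $O(d\log T)$ and showed that some classes require the logarithm.

These results leave open whether optimal online learning is possible with a bounded number of concepts. We show that it is, at every noise level, and we find the number.

\subsection{Results}

Unless stated otherwise, asymptotic notation hides only universal constants.

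\begin{tcolorbox}
\begin{theorem}\label{thm:three}
Let $\cH$ be any class with $1\le d=\LD(\cH)<\infty$. There is a randomized learner whose classifiers are majority votes of three concepts from $\cH$, and whose regret on every finite sequence $S$ with $\opt(S)\le k$ is
\[
O\big(\sqrt{kd}+d\big).
\]
The learner is given neither $k$ nor the length of $S$.
\end{theorem}
\end{tcolorbox}

By the lower bound of \cite{FHMM23}, no learner of any kind improves on this guarantee by more than a constant factor, for any class.

Call a classifier an \emph{$s$-predictor} if it has the form $x\mapsto\phi(h_1(x),\dots,h_s(x))$, where $h_1,\dots,h_s\in\cH$ and $\phi:\{0,1\}^s\to\{0,1\}$ is arbitrary. The next theorem shows that three concepts are necessary. In the worst case, two are no better than one.

\begin{theorem}\label{thm:two}
Write $\Lambda=\ln\big(e+\frac{T}{k+d}\big)$.
\begin{enumerate}
\item For every class of Littlestone dimension $d\ge1$ and every $T$ there is a randomized proper learner, which is not given $k$, whose regret is
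\[
O\big(\sqrt{kd\Lambda}+d\Lambda\big)
\]
on every sequence $S$ of length at most $T$ with $\opt(S)\le k$.
\item There is a universal constant $C$, and for every $d\ge1$ a class $\cH_d$ with $\LD(\cH_d)\le d+1$, such that the following holds whenever $T\ge C(k+d)$. Every randomized learner that uses $2$-predictors has regret $\Omega(\sqrt{kd\Lambda}+d\Lambda)$ on some sequence $S$ of length at most $T$ with $\opt(S)\le k$.
\end{enumerate}
\end{theorem}

The case $k=0$ recovers the bounds of \cite{CM26}. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Classifiers & Regret & Comments & References\\
\midrule
Unrestricted & $\Theta(\sqrt{kd}+d)$ & every class & \cite{FHMM23}\\
Majority of $2^{O(d)}$ concepts & $O(d)$ & $k=0$ & \cite{HLM21}\\
One concept & $\tilde O(\sqrt{dT})$ & & \cite{RST15,HLM21}\\
One concept & $\Theta(d\log T)$ & $k=0$, worst class & \cite{CM26}\\
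One or two concepts & $\Theta(\sqrt{kd\Lambda}+d\Lambda)$ & worst class & \textbf{Theorem~\ref{thm:two}}\\
Majority of three concepts & $\Theta(\sqrt{kd}+d)$ & every class & \textbf{Theorem~\ref{thm:three}}\\
\bottomrule
\end{tabular}
\caption{Regret when the best concept makes at most $k$ errors. The lower bounds assume a sufficiently long horizon.}
\label{tab}
\end{table}

Randomization is essential in Theorem~\ref{thm:three}. Consider the $2^d$ coordinate functions on $\{0,1\}^{2^d}$, a class of dimension $d$, and a deterministic learner using $s$-predictors. The adversary sets the $s$ coordinates in use to $0$, chooses the label opposite to the prediction, and sets all other coordinates equal to that label. At most $s$ concepts err in each round, so the learner makes $\lfloor(2^d-1)/s\rfloor$ mistakes on a realizable sequence.

Our method also covers realizable regression with the absolute loss, the original setting of \cite{DG22}. Below, $\sfat_\alpha$ is the sequential fat-shattering dimension.

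\begin{theorem}\label{thm:regression}
Let $\cF\subset[0,1]^{\cX}$ be nonempty, let $T\ge1$, and put $d_\alpha=\min\{T,\sfat_\alpha(\cF)\}$. On realizable sequences of length at most $T$:
\begin{enumerate}
\item a randomized learner that predicts with the median of three functions from $\cF$ achieves expected absolute loss $O\big(1+\int_0^1d_\alpha\,\mathrm d\alpha\big)$;
\item a randomized proper learner achieves $O\big(1+\int_0^1d_\alpha\ln(eT/d_\alpha)\,\mathrm d\alpha\big)$, where the integrand is $0$ if $d_\alpha=0$.
\end{enumerate}
\end{theorem}

The proper learner of \cite{DG22} has loss $\operatorname{polylog}(T)\cdot\int_0^1d_\alpha\,\mathrm d\alpha$. Suppose that $\sfat_\alpha(\cF)\le\alpha^{-p}$ for a fixed $p$. Then the median has loss of order at most $1$, $\log T$ or $T^{1-1/p}$, according as $p<1$, $p=1$ or $p>1$. For $p>1$ the proper learner has the same rate. No learner has better rates on the class of all $f:\mathbb N_+\to[0,1]$ with $f(i)\in\{0,i^{-1/p}\}$, where a random target forces loss $\frac12\sum_{i\le T}i^{-1/p}$.

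All of our learners are information-theoretic. We make no claim about their running time.

\subsection{Comparison with the PAC setting}

In realizable PAC learning, proper learners can lose a logarithmic factor \cite{BHMZ20}, and majority votes remove it \cite{Han16}. Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy \cite{AHLZ24} proved that three empirical risk minimizers, trained on independent samples, already give the optimal expected error. Theorem~\ref{thm:three} is an online counterpart that also covers the agnostic case. Online there are no independent samples, so the diversity of the voters must come from the learner's own randomness.

In agnostic PAC learning with best error $\tau$, proper learners can lose a factor of $\sqrt{\log(1/\tau)}$ in the excess error \cite{HLZ24}. Theorem~\ref{thm:two} exhibits the same factor online, with $\tau=k/T$.

\section{Proof sketches}

\subsection{Upper bounds}

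If a concept drawn from $P_t$ errs with probability $p_t$, then the majority of three independent draws errs with probability at most $3p_t^2$. By \cite{CM26} we cannot keep $\sum_tp_t$ bounded. We show that the sum of squares can be kept bounded.

\begin{tcolorbox}
\begin{lemma}[Square-summable errors]\label{lem:square}
Every class of Littlestone dimension $d\ge1$ has a proper learner $\Sq$ with the following guarantee. On every finite sequence and for every $h\in\cH$, its error probabilities satisfy
\[
\sum_tp_t^2\le36d+12\sum_{t:\,h(x_t)\ne y_t}p_t.
\]
\end{lemma}
\end{tcolorbox}

This already gives at most $108d$ expected mistakes in the realizable case. The idea is that error probabilities near $\epsilon$ should add up to $O(d\log(2/\epsilon))$. Their squares then add up to $O(d\epsilon\log(2/\epsilon))$, which is summable over dyadic $\epsilon$. A learner for one prescribed $\epsilon$ appears in \cite{HLM21}. We need a single proper learner for all scales.

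We obtain it by following the leader under a random perturbation, chosen to nearly maximize a potential function. The potential is a form of offset sequential complexity \cite{RS14}. Turning such a supremum over martingales into an algorithm follows \cite{SST11,RSS12,FRS18}. The argument needs neither a minimax theorem nor $\epsilon$-nets.

In the agnostic case the coefficient of $k$ in the total loss must be exactly one, and voting increases error probabilities that exceed $1/2$. We therefore make the voters dependent. We first draw an expert, and then draw three concepts from that expert's copy of $\Sq$.

Fix a best concept $h$, and call a round \emph{clean} if $h$ is correct in it. By Lemma~\ref{lem:square}, a noisy example with small $p_t$ does little harm. Each expert therefore trusts examples with small $p_t$ and guesses the label of $h$ on the others. For each $b$ we obtain, in effect, $b^{O(d)}$ experts, one of which has loss $O(k/b+d)$ on the clean rounds.

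Finally we chain over $b$. Subsampling at several rates and chaining were used in \cite{ABDMNY21}, and chained exponential weights go back to \cite{CL99}. Here we have only one-sided approximations, since an expert may be far from $h$ on the noisy rounds. But such an expert is then better than $h$, and the chain can stop there. Lemma~\ref{lem:chain} makes this precise.

\subsection{Lower bound}

As in \cite{CM26}, we start with singletons on $n$ points and label every point $0$. The conjunction of two singletons makes no errors, so we add a complemented copy of every point. Now every $2$-predictor errs on at least a $1/n$ fraction of the examples. On a random sequence, the best concept corresponds to the least frequent point. The regret is the gap between the average and the minimum load of $n$ bins, as in the random-walk adversary of \cite{AWY08}.

\section{Basic preliminaries}

\subsection{Classes and dimensions}

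A \emph{partial class} \cite{AHHM21} is a nonempty set $\cC\subset\{0,1,*\}^{\cZ}$. It is \emph{total} if the value $*$ never occurs. A perfect binary tree whose internal nodes are labeled by points of $\cZ$ is \emph{shattered} if, for every branch, some concept has value $0$ where the branch turns left and $1$ where it turns right. The dimension $\LD(\cC)$ is the supremum of the depths of shattered trees, and $\LD(\emptyset)=-1$.

For $V\subset\cC$ let $V_{z\to r}=\{c\in V:c(z)=r\}$. Let $\SOA_V(z)$ be the bit $r$ that maximizes $\LD(V_{z\to r})$, with ties going to $0$. Two shattered trees can be joined under a root labeled $z$, so for $0\le\LD(V)<\infty$ we have
\begin{equation}\label{eq:drop}
\LD\big(V_{z\to1-\SOA_V(z)}\big)<\LD(V).
\end{equation}

For $\cF\subset[0,1]^{\cX}$, the dimension $\sfat_\alpha(\cF)$ is defined in the same way, with nodes labeled by pairs $(x,y)\in\cX\times\mathbb R$. A left turn requires $f(x)\le y$, and a right turn requires $f(x)\ge y+\alpha$.

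\subsection{Online learning}

A learner maps each finite sequence of examples to a finitely supported distribution over classifiers. It is proper if these distributions are supported on the class. On an input sequence, its \emph{loss vector} $u$ records its error probability $u_t\in[0,1]$ in each round. We write $\|u\|=\sum_t|u_t|$.

Some of our constructions toss auxiliary coins, independently of the input. Averaging the distribution played in each round over these coins gives a learner in the above sense, with the same expected loss on every sequence.

\section{The upper bounds}

\subsection{Preliminaries for the proof}

The first tool is a variant of the experts of \cite{BPS09}. Let $\cC$ be a partial class with $\LD(\cC)\le d$. For each $I\subset\mathbb N_+$ with $|I|=d$ we define a \emph{guesser}, which answers queries $z_1,z_2,\dots$ with bits. It starts with $V=\cC$. On the $n$-th query it computes $r=\SOA_V(z_n)$.
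\begin{itemize}
\item If $n\in I$ and $V_{z_n\to1-r}\ne\emptyset$, it answers $1-r$ and replaces $V$ by $V_{z_n\to1-r}$. We call this a \emph{flip}.
\item Otherwise it answers $r$ and replaces $V$ by $V\setminus V_{z_n\to1-r}$.
\end{itemize}
By \eqref{eq:drop}, $V$ stays nonempty and there are at most $d$ flips. If $\cC$ is total, then $V$ is the set of concepts consistent with all answers so far.

For $\rho\in(0,1/2]$, let $\pi_\rho(I)=\rho^d(1-\rho)^{\max I-d}$, with $\max\emptyset=0$. This is the law of the positions of the first $d$ successes in independent trials with success probability $\rho$.

\begin{lemma}\label{lem:guess}
For every $c\in\cC$ and all queries $z_1,\dots,z_N$, some guesser $I$ gives answers $a_n$ with $c(z_n)\in\{a_n,*\}$ for all $n$, and satisfies
\[
\ln(1/\pi_\rho(I))\le d\ln(1/\rho)+2\rho N.
\]
\end{lemma}

\begin{proof}
Process the queries in order, and put $n$ in $I$ exactly when $c(z_n)=1-\SOA_V(z_n)$. Then $c$ stays in $V$, the answers are as required, and at most $d$ indices are used. Complete $I$ to size $d$ with $N+1,N+2,\dots$. Now $\max I-d\le N$, and $-\ln(1-\rho)\le2\rho$.
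\end{proof}

The second tool is Hedge \cite{FS97} with a correction term in the style of \cite{CMS07}.

\begin{lemma}\label{lem:hedge}
Consider a countable family of learners with a prior $\pi$, a number $\lambda\in(0,1/4]$, and a reference vector $r$ whose entry $r_t\in[0,1]$ is known after round $t$. There is an online mixture of the learners whose loss vector $w$ satisfies
\[
\|w\|+\lambda\|w-r\|\le\|u\|+2\lambda\|u-r\|+\frac4\lambda\ln\frac1{\pi(e)}
\]
for every member $e$ of the family, where $u$ is the loss vector of $e$.
\end{lemma}

\begin{proof}
Put $\eta=\lambda/4$. Give a member with loss $u_t$ the cost $c_t=u_t-r_t+2\lambda|u_t-r_t|$. Mix with probabilities $q_t(e)\propto\pi(e)\exp(-\eta\sum_{s<t}c_s(e))$.

Since $e^{-a}\le1-a+a^2$ for $|a|\le1$, the logarithm of the total weight changes in round $t$ by at most $-\eta\,\E_{q_t}[c_t-\eta c_t^2]$. The final total weight is at least the weight of $e$, so
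\[
\sum_t\E_{q_t}[c_t-\eta c_t^2]\le\sum_tc_t(e)+\frac1\eta\ln\frac1{\pi(e)}.
\]
Every member has $\eta c_t^2\le\lambda|u_t-r_t|$. By convexity, the $t$-th term on the left is therefore at least $w_t-r_t+\lambda|w_t-r_t|$. Add $\|r\|$ to both sides.
\end{proof}

\subsection{A proper learner for all scales}

We prove a statement general enough to give both Lemma~\ref{lem:square} and Theorem~\ref{thm:regression}. Let $\cH$ and $\cZ$ be nonempty sets. A \emph{test} is a map $\ell:\cH\times\cZ\to\{0,1,*\}$. Its dimension is that of the partial class $\{\ell(h,\cdot):h\in\cH\}$.

Suppose we are given countably many tests $\ell_i$, of dimensions at most $d_i$, with weights $\omega_i>0$ and parameters $\rho_i\in(0,1/2]$. In round $t$ the learner picks a finitely supported distribution $P_t$ on $\cH$. It then receives a point $z_t$ and a finite set $A_t$ of \emph{active} tests, both of which may depend on $P_t$. Put $p_{t,i}=\Pr_{h\sim P_t}[\ell_i(h,z_t)=1]$.

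\begin{lemma}\label{lem:tests}
Suppose that $B=2\sum_i\omega_id_i\ln(1/\rho_i)$ is finite. The learner can guarantee, after any number of rounds and for every $h\in\cH$, that
\[
\sum_t\sum_{i\in A_t}\omega_i(p_{t,i}-8\rho_i)\le B+1+3\sum_t\sum_{i\in A_t}\omega_i\,1[\ell_i(h,z_t)\ne0].
\]
\end{lemma}

\begin{proof}
A \emph{move} is a pair $m=(z,A)$ of a point and a finite set of tests. Define
\[
g_m(h)=\sum_{i\in A}\omega_i1[\ell_i(h,z)=1],\qquad
g'_m(h)=3\sum_{i\in A}\omega_i1[\ell_i(h,z)\ne0],\qquad
\kappa_m=4\sum_{i\in A}\omega_i\rho_i.
\]
A \emph{perturbation tree} is a finite rooted tree in which every internal node has two children and is labeled by a move. Walk from the root to a leaf using fair coins. At a node labeled $m$, collect the function $g_m-\kappa_m$ on heads and the function $-g'_m-\kappa_m$ on tails. Let $\Xi:\cH\to\mathbb R$ be the sum collected. For bounded $G:\cH\to\mathbb R$, define
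\[
U(G)=\sup_{\text{trees}}\ \E\sup_{h\in\cH}\big(G(h)+\Xi(h)\big).
\]

\emph{The initial potential.} We claim that $U(0)\le B$. Fix a tree, and write $\Xi=\sum_i\omega_i\Xi_i$ by separating the contributions of the tests. Only finitely many tests occur. It suffices to show that $\E\sup_h\Xi_i(h)\le2d_i\ln(1/\rho_i)$ for each $i$.

Let $N$ be the number of nodes on the walk at which $i$ is active. At each of them, before tossing the coin, submit its point to all guessers for the test $\ell_i$. Score each guesser at the nodes where it answers $1$, with $+1$ for heads and $-3$ for tails. Let $X_I$ be the total score of guesser $I$. Since $\frac12e^{1/2}+\frac12e^{-3/2}<1$, we have $\E e^{X_I/2}\le1$. By Jensen's inequality,
\[
W=\sum_I\pi_{\rho_i}(I)e^{X_I/2}\qquad\text{satisfies}\qquad\E\ln W\le0.
\]

Given the walk and $h$, take the guesser $I$ supplied by Lemma~\ref{lem:guess}. Its answer $a$ at a point $z$ obeys $1[\ell_i(h,z)=1]\le a\le1[\ell_i(h,z)\ne0]$. Therefore
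\[
\Xi_i(h)\le X_I-4\rho_iN\le2\ln W+2\ln\frac1{\pi_{\rho_i}(I)}-4\rho_iN\le2\ln W+2d_i\ln\frac1{\rho_i}.
\]
The right side does not depend on $h$, and the claim follows by taking expectations.

\emph{Two properties of $U$.} The one-node tree and the claim give
\[
\sup G\le U(G)\le\sup G+B.
\]
Joining two trees under a root labeled $m$ gives
\begin{equation}\label{eq:bellman}
U(G+g_m)+U(G-g'_m)\le2U(G)+2\kappa_m.
\end{equation}

\emph{The learner.} Let $m_t=(z_t,A_t)$ and $G_t=-\sum_{s<t}g'_{m_s}$. In round $t$, choose a tree and an element of $\cH$ at each of its leaves, so that the element $\hat h$ at the random leaf satisfies
\[
\E\big[G_t(\hat h)+\Xi(\hat h)\big]\ge U(G_t)-2^{-t}.
\]
Play the law $P_t$ of $\hat h$, which has finite support.

Whatever move $m_t$ arrives, the same tree and leaf elements show that
\[
U(G_t+g_{m_t})\ge U(G_t)-2^{-t}+\E_{P_t}g_{m_t}.
\]
Combining this with \eqref{eq:bellman} yields
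\[
\E_{P_t}g_{m_t}-2\kappa_{m_t}\le U(G_t)-U(G_{t+1})+2^{-t}.
\]
Sum over $t\le T$, and use $U(G_1)\le B$ and $U(G_{T+1})\ge G_{T+1}(h)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
The test $\ell(h,(x,y))=1[h(x)\ne y]$ has dimension $d$, as one sees by swapping the children of nodes with $y=1$. Take one copy of it for each $i\ge0$, with $\omega_i=2^{-i}$ and $\rho_i=2^{-i-5}$. Then
\[
B=2d\ln2\sum_{i\ge0}(i+5)2^{-i}=24d\ln2\le17d.
\]
In round $t$, activate the copy with $2^{-i-1}<p_t\le2^{-i}$, or no copy if $p_t=0$. This copy satisfies $\omega_i(p_t-8\rho_i)\ge p_t^2/2$ and $\omega_i\le2p_t$. Lemma~\ref{lem:tests} gives
\[
\frac12\sum_tp_t^2\le18d+6\sum_{t:\,h(x_t)\ne y_t}p_t.\qedhere
\]
\end{proof}

\subsection{Experts that filter the noise}

From now on $\cH$ is a total class of dimension $d\ge1$. Fix $\gamma,\theta\in(0,1]$, and toss independent coins $\sigma_t\in\{0,1\}$ with mean $\gamma$. For every guesser $I$ for $\cH$, Figure~\ref{fig:filter} defines an expert. All of these experts share the coins, and we give them the prior $\pi=\pi_{\theta^2/2}$.

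Step 1 of the expert produces a distribution uniformly close to $\SOA_V$, like the good distributions of \cite{CM26}. As in \cite{HLM21,CM26}, it guesses labels of points that need not occur in the input.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}$\Filter(\gamma,\theta,I)$\end{center}
\textbf{Initialize} the guesser $I$ and a copy of $\Sq$. Let $V$ be the current set of the guesser, and $P$ the current distribution of the copy. To \emph{query} $x$ means to obtain the guesser's answer $a$ and feed $(x,a)$ to the copy.

\smallskip
\textbf{For} $t=1,2,\dots$:
\begin{enumerate}
\item While some $x\in\cX$ has $\Pr_{h\sim P}[h(x)\ne\SOA_V(x)]>\theta$, query such an $x$, chosen by a fixed rule from $(P,V)$.
\item Put $f_t=\SOA_V$, propose $P_t=P$, and receive $(x_t,y_t)$.
\item If $\sigma_t=1$ and $y_t=f_t(x_t)$, feed $(x_t,y_t)$ to the copy without a query. If $\sigma_t=1$ and $y_t\ne f_t(x_t)$, query $x_t$.
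\end{enumerate}
\end{tcolorbox}
\caption{A noise-filtering expert}
\label{fig:filter}
\end{figure}

Let $Q$ be the sum of the squared error probabilities of the copy on the examples fed to it. Any $h\in V$ agrees with all the queried examples. On an example fed without a query, the error probability is at most $\theta$, by Step 1. Hence Lemma~\ref{lem:square} shows that at all times, and for every $h\in V$,
\begin{equation}\label{eq:Q}
Q\le36d+12\theta\cdot\#\{\text{past rounds }s:\ \sigma_s=1,\ h(x_s)\ne y_s\}.
\end{equation}

A query in Step 1 is either one of at most $d$ flips, or adds more than $\theta^2$ to $Q$. So the loop terminates, and the number of queries up to round $t$ is bounded independently of $I$ and the coins. In particular, only finitely many distributions can be proposed in round $t$, and all mixtures of these experts have finite support.

Fix a sequence of length at most $T$ and a concept $h$ that errs on it at most $k$ times. Recall that a round is clean if $h(x_t)=y_t$.

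\begin{lemma}\label{lem:filter}
Suppose that $\theta\gamma k\le d$. There is a guesser $I$, depending on the coins, such that the error probabilities $p_t$ of the distributions proposed by $\Filter(\gamma,\theta,I)$ satisfy
\[
\E\sum_{t\text{ clean}}p_t^2\le\frac{48d}\gamma,\qquad
\E\sum_{t\text{ clean}}p_t\le\frac d\gamma+\theta T,\qquad
\E\ln\frac1{\pi(I)}\le d\Big(51+2\ln\frac1\theta\Big).
\]
\end{lemma}

\begin{proof}
Consider the ideal run of Figure~\ref{fig:filter}, in which every query $x$ is answered by $h(x)$ and $V$ is the set of concepts consistent with the answers. Inequality \eqref{eq:Q} and the termination argument apply to this run too. Let $N$ be its number of queries, and let $I$ be the guesser that Lemma~\ref{lem:guess} supplies for them. By induction on the queries, the run with guesser $I$ equals the ideal run.

In the ideal run, $P_t$ and $f_t$ depend only on $\sigma_1,\dots,\sigma_{t-1}$, so they are independent of $\sigma_t$. Also $h\in V$ throughout, so \eqref{eq:Q} gives $\E Q\le36d+12\theta\gamma k\le48d$.

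In a clean round with $\sigma_t=1$, both cases of Step 3 feed $(x_t,y_t)$ to the copy. Therefore
\[
\gamma\,\E\sum_{t\text{ clean}}p_t^2=\E\sum_{t\text{ clean}}\sigma_tp_t^2\le\E Q,
\]
which proves the first bound.

A clean round with $\sigma_t=1$ and $f_t(x_t)\ne y_t$ causes a flip. So the expected number of clean rounds with $f_t(x_t)\ne y_t$ is at most $d/\gamma$. In every other clean round $p_t\le\theta$. This proves the second bound.

For the third bound, count the queries. At most $d$ are flips. Step 1 makes at most $Q/\theta^2$ other queries. A query in Step 3 that is not a flip has $\sigma_t=1$ and $h(x_t)\ne y_t$. Hence
\[
\E N\le d+48d/\theta^2+\gamma k\le50d/\theta^2.
\]
Lemma~\ref{lem:guess} with $\rho=\theta^2/2$ now gives $\E\ln(1/\pi(I))\le d\ln(2/\theta^2)+50d$.
\end{proof}

\subsection{One-sided chaining}

Given a comparator loss vector $v$, write
\[
R(u)=\|u\|-\|v\|,\qquad\ex(u)=\sum_t\max\{u_t-v_t,0\}.
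\]
For loss vectors $u,u'$ we have
\begin{equation}\label{eq:ex}
R(u)\le\ex(u),\qquad\|u-v\|=2\ex(u)-R(u),\qquad\ex(u)\le\|u-u'\|+\ex(u').
\end{equation}

\begin{lemma}\label{lem:chain}
Let $\cE_1,\dots,\cE_J$ be countable families of learners with priors $\pi_1,\dots,\pi_J$, and put $\lambda_j=8^{j-J}/4$ for $0\le j\le J$. There is an online mixture of their members, with loss vector $w$, such that the following holds on every sequence. For every loss vector $v$ and all $e_j\in\cE_j$, with loss vectors $u^j$,
\[
R(w)\le2\lambda_0\|v\|+\sum_{j=1}^J\Big(10\lambda_j\ex(u^j)+\frac{64}{\lambda_j}\ln\frac2{\pi_j(e_j)}\Big).
\]
\end{lemma}

\begin{proof}
We define learners $A_j(e)$, for $e\in\cE_j$, by downward induction on $j$. Let $A_J(e)=e$. For $j<J$, let $A_j(e)$ be the mixture of Lemma~\ref{lem:hedge} with parameter $\lambda_j$ and with the loss vector of $e$ as reference. Its family consists of $e$ itself, with prior $1/2$, and the learners $A_{j+1}(e')$, with priors $\pi_{j+1}(e')/2$. The final learner mixes the learners $A_1(e)$ with prior $\pi_1$, parameter $\lambda_0$ and reference $0$.

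Let $w^j$ be the loss vector of $A_j(e_j)$, and put
\[
\beta_j=\frac4{\lambda_{j-1}}\ln\frac2{\pi_j(e_j)},\qquad
\Gamma_j=\sum_{i=j}^J5\lambda_i\ex(u^i)+\sum_{i=j+1}^J\beta_i\ \ge0.
\]
We claim that
\begin{equation}\label{eq:induction}
R(w^j)+\lambda_j\ex(w^j)\le\Gamma_j.
\end{equation}
For $j=J$ this follows from \eqref{eq:ex}, since $1+\lambda_J=5\lambda_J$.

For $j<J$, abbreviate $\lambda=\lambda_j$, $u=u^j$ and $w'=w^{j+1}$, and put
\[
Y=R(w^j)+\lambda\|w^j-u\|-\beta_{j+1}.
\]
Apply Lemma~\ref{lem:hedge} to the two members $e_j$ and $A_{j+1}(e_{j+1})$. Using the triangle inequality through $v$ and \eqref{eq:ex}, we get
\begin{align*}
Y&\le R(u),\\
Y&\le R(w')+2\lambda\big(2\ex(w')-R(w')+2\ex(u)-R(u)\big).
\end{align*}
Add $2\lambda$ times the first inequality to the second. The term $R(u)$ cancels. Since $1-2\lambda\ge1/2$ and $8\lambda=\lambda_{j+1}$, we obtain
\[
(1+2\lambda)Y\le(1-2\lambda)\big(R(w')+\lambda_{j+1}\ex(w')\big)+4\lambda\ex(u)\le\Gamma_{j+1}+4\lambda\ex(u).
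\]
The right side is nonnegative, so it also bounds $Y$. The last inequality of \eqref{eq:ex} now gives
\[
R(w^j)+\lambda\ex(w^j)\le Y+\beta_{j+1}+\lambda\ex(u)\le\Gamma_j,
\]
which proves \eqref{eq:induction}.

In particular $\|w^1\|\le\|v\|+\Gamma_1$. Lemma~\ref{lem:hedge} for the final learner gives $\|w\|\le(1+2\lambda_0)\|w^1\|+\beta_1$. Hence $R(w)\le2\lambda_0\|v\|+2\Gamma_1+\beta_1$, which implies the stated bound.
\end{proof}

\subsection{Proof of the upper bounds}

We first suppose that a bound on $\opt(S)$ is known.

\begin{lemma}\label{lem:budget}
In each of the following cases, for every $K\ge D$ there is a learner with regret $O(\sqrt{KD})$ on sequences with $\opt(S)\le K$.
\begin{enumerate}
\item[(a)] The learner uses majority votes of three concepts, the length is arbitrary, and $D=d$.
\item[(b)] The learner is proper, the length is at most $T$, and $D=d\ln(e+T/K)$.
\end{enumerate}
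\end{lemma}

\begin{proof}
Let $J$ be the least positive integer with $64^JD\ge K$. Then $\sqrt{K/D}\le8^J\le8\sqrt{K/D}$. For $1\le j\le J$ put
\[
\gamma_j=64^{j-1}d/K\le1,\qquad
\theta_j=\begin{cases}64^{-j}&\text{in case (a)},\\64^{-j}\min\{1,K/T\}&\text{in case (b)}.\end{cases}
\]
Note that $\theta_j\gamma_jK\le d$.

Let $\cE_j$ consist of the experts $\Filter(\gamma_j,\theta_j,I)$, with their prior $\pi_j$. In case (a) an expert plays the majority of three independent draws from its proposal $P_t$. In case (b) it plays $P_t$. Combine the families by Lemma~\ref{lem:chain}.

Let $v$ be the loss vector of a best concept, so that $\|v\|\le K$ and $\ex(u)=\sum_{t\text{ clean}}u_t$. Lemma~\ref{lem:chain} holds for every outcome of the coins and every choice of the $e_j$. We may therefore take $e_j$ from Lemma~\ref{lem:filter}. In case (a) its loss in round $t$ is at most $3p_t^2$, and in case (b) it is $p_t$. In both cases
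\[
\E\ex(u^j)=O(64^{-j}K),\qquad\E\ln\frac2{\pi_j(e_j)}=O(jD).
\]
The expected regret is thus
\[
O\Big(8^{-J}K+\sum_{j\ge1}8^{-j}\big(8^{-J}K+j\,8^JD\big)\Big)=O\big(\sqrt{KD}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three} and Theorem~\ref{thm:two}(1)]
Fix a positive integer $K_0$, and divide the rounds into epochs $i=0,1,\dots$. In epoch $i$, run a fresh learner from Lemma~\ref{lem:budget} with $K_i=2^iK_0$. End the epoch as soon as the optimum of its own examples reaches $K_i$. The epochs depend only on the input sequence.

The optima of the epochs add up to at most $\opt(S)\le k$. So the total regret is at most the sum of the regrets in the epochs. Moreover, the index $m$ of the last epoch satisfies either $m=0$ or $K_m\le2k$.

For Theorem~\ref{thm:three}, take $K_0=d$. The regret is $O(\sum_{i\le m}\sqrt{K_id})=O(\sqrt{kd}+d)$.

For Theorem~\ref{thm:two}(1), take $K_0=\lceil d\ln(e+T/d)\rceil$, so that case (b) applies in every epoch. The function $F(K)=Kd\ln(e+T/K)$ is increasing, and $F(2K)\ge\frac2{1+\ln2}F(K)$. The regret is therefore $O(\sqrt{F(K_m)})$.

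If $m\ge1$, then $k\ge d$, and $F(K_m)\le F(2k)\le2kd\Lambda$. If $m=0$, then
\[
\sqrt{F(K_0)}\le K_0\le1+d\Lambda+d\ln(1+k/d)\le1+d\Lambda+\sqrt{kd}.\qedhere
\]
\end{proof}

\section{The lower bound}

The domain of $\cH_d$ consists of the tuples $(n,b,i,y)$ with $n\ge4$, $b\in[d]$, $i\in[n]$ and $y\in\{0,1\}$. For every $n\ge4$ and $a\in[n]^d$, the class contains the concept
\[
h_{n,a}(n',b,i,y)=\begin{cases}y\oplus1[i=a_b]&\text{if }n'=n,\\0&\text{otherwise.}\end{cases}
\]
As in \cite{CM26}, the union over $n$ lets one class serve all horizons.

To see that $\LD(\cH_d)\le d+1$, we give a deterministic learner with that mistake bound. Predict $0$ until the first mistake, which reveals $n$. Afterwards predict $0$ if $n'\ne n$, the correct value if $a_b$ is known, and $y$ otherwise. Each further mistake reveals a new coordinate of $a$.

Let $Z_{n,b}$ be the set of the $2n$ examples $((n,b,i,y),y)$. The concept $h_{n,a}$ errs on exactly the two with $i=a_b$.

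\begin{lemma}\label{lem:pairs}
Every $2$-predictor errs on at least two examples of $Z_{n,b}$.
\end{lemma}

\begin{proof}
On these examples each concept is either constant or of the form $y\oplus1[i=j]$. A constant input can be absorbed into $\phi$. So we may assume that both inputs have the second form, with indices $j$ and $j'$.

For $i\notin\{j,j'\}$ the input to $\phi$ is $(y,y)$. If $\phi(y,y)\ne y$ for some $y$, there are at least $n-2\ge2$ errors. Suppose then that $\phi(y,y)=y$ for both $y$. If $j=j'$, both examples with $i=j$ are misclassified. If $j\ne j'$, then for each $y$ the examples indexed by $(j,y)$ and $(j',1-y)$ give $\phi$ the same input and have opposite labels. Each of these two disjoint pairs contains an error.
\end{proof}

\begin{lemma}\label{lem:bins}
Let $n$ be an integer with $c=\frac18\ln n\ge2$, and let $q\ge0$ be an integer. Put $g=\lfloor\max\{c,\sqrt{cq}\}\rfloor$. If $m=n(q+g)$ balls are thrown independently and uniformly into $n$ bins, then with probability at least $1/2$ some bin receives at most $q$ balls.
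\end{lemma}

\begin{proof}
Let $X\sim\mathrm{Bin}(m,1/n)$, let $X'\sim\mathrm{Bin}(m,q/m)$, and put $p=\Pr[X\le q]$. A binomial whose mean is an integer has that integer as a median \cite{KB80}, so $\Pr[X'\le q]\ge1/2$. Also $g^2\le c(q+g)$. Data processing and the $\chi^2$ bound on the divergence of two Bernoulli laws give
\[
\frac12\ln\frac1p-\ln2\le\mathrm{KL}(X'\|X)\le m\frac{(g/m)^2}{\frac1n(1-\frac1n)}\le\frac{2g^2}{q+g}\le2c.
\]
Thus $p\ge1/(4\sqrt n)\ge1/n$.

Multinomial counts are negatively associated \cite{JP83}. Hence the probability that all of them exceed $q$ is at most the product of the individual probabilities, which is at most $(1-1/n)^n\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(2)]
Put $n=\lfloor\sqrt{T/(k+d)}\rfloor$ and $q=\lfloor k/d\rfloor$. Choose $C$ large enough that $\ln n\ge16$, and take $c,g,m$ from Lemma~\ref{lem:bins}. Since $q+g\le2q+c\le n(q+1)$, we have $dm\le n^2(k+d)\le T$.

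We construct a random sequence in phases $b=1,\dots,d$. In phase $b$, draw independent uniform examples from $Z_{n,b}$. Let $\tau$ be the first draw after which every index $i\in[n]$ has appeared at least $q+1$ times. Present the first $\min\{\tau-1,m\}$ draws. Some index appears at most $q$ times among them. So the whole sequence has length at most $T$, and $\opt(S)\le dq\le k$.

The event $\tau\ge t$ is determined by the first $t-1$ draws of the phase. By Lemma~\ref{lem:pairs}, the learner's conditional expected error on the next draw is at least $1/n$. At most one of the first $\min\{\tau,m\}$ draws is withheld. The expected loss in the phase is therefore at least $\E\min\{\tau,m\}/n-1$.

We always have $\tau\ge n(q+1)$, and Lemma~\ref{lem:bins} gives $\Pr[\tau>m]\ge1/2$. So the expected loss in the phase is at least $q+(g-1)/2\ge q+g/4$. Hence some sequence in the support has regret at least
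\[
\frac{dg}4=\Omega\big(dc+d\sqrt{c(q+1)}\big)=\Omega\big(d\Lambda+\sqrt{kd\Lambda}\big).\qedhere
\]
\end{proof}

\section{Regression}

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
Put $\alpha_j=2^{-j}$ and $D_j=d_{\alpha_j}$ for $j\ge1$. Every $u\in[-1,1]$ satisfies
\begin{equation}\label{eq:layers}
|u|\le\sum_{j\ge1}\alpha_j\,1[|u|\ge\alpha_j].
\end{equation}
Let $\mathcal J$ be the finite set of $j$ with $\alpha_j\ge1/T$ and $D_j<T$. For any learner with values in $[0,1]$, the terms of \eqref{eq:layers} outside $\mathcal J$ contribute at most $2+\sum_j\alpha_jD_j$ to the total loss.

For $j\in\mathcal J$ and $s\in\{-1,1\}$, define a test on $\cF$ by
\[
\ell_{j,s}(f,(x,y))=\begin{cases}1&\text{if }s(f(x)-y)\ge\alpha_j,\\0&\text{if }s(f(x)-y)\le0,\\ *&\text{otherwise.}\end{cases}
\]
Its dimension is at most $D_j$. For $s=1$ this is the definition of $\sfat$. For $s=-1$, replace $y$ by $y-\alpha_j$ and swap left with right.

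On a realizable sequence the target has value $0$ in every test. So the last term of Lemma~\ref{lem:tests} vanishes. Let $p_{t,j,s}$ be the probability under $P_t$ that $\ell_{j,s}$ has value $1$ in round $t$.

\emph{The median.} Take copies $i\ge0$ of each test, with weight $\alpha_j2^{-i}$ and parameter $2^{-i-5}$. For each $(j,s)$, activate the copy with $2^{-i-1}<p_{t,j,s}\le2^{-i}$, if there is one. The computation in the proof of Lemma~\ref{lem:square} gives
\[
\frac12\sum_{j\in\mathcal J}\sum_s\alpha_j\sum_tp_{t,j,s}^2\le1+34\sum_j\alpha_jD_j.
\]
The median of three independent draws deviates by at least $\alpha_j$ in direction $s$ only if two of the draws do. This has probability at most $3p_{t,j,s}^2$. By \eqref{eq:layers}, the total loss is $O(1+\sum_j\alpha_jD_j)$.

\emph{The proper learner.} Take one copy of each test, always active, with weight $\alpha_j$ and parameter $\max\{1,D_j\}/(2T)$. Lemma~\ref{lem:tests} gives
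\[
\sum_{j\in\mathcal J}\sum_s\alpha_j\sum_tp_{t,j,s}=O\Big(1+\sum_j\alpha_jD_j\ln\frac{eT}{D_j}\Big).
\]
By \eqref{eq:layers}, the total loss obeys the same bound.

Finally, both $d_\alpha$ and $d_\alpha\ln(eT/d_\alpha)$ are nonincreasing in $\alpha$. Comparing the $j$-th term with the integral over $[\alpha_j/2,\alpha_j]$ bounds each of the two sums by twice the corresponding integral.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AWY08} J. Abernethy, M. Warmuth and J. Yellin. Optimal strategies from random walks. \emph{COLT}, 2008.

\bibitem{AHLZ24} I. Aden-Ali, M. M. H{\o}gsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? \emph{COLT}, 2024.

\bibitem{ABDMNY21} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. \emph{STOC}, 2021.

\bibitem{AHHM21} N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.

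\bibitem{AB26} S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

\bibitem{BPS09} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.

\bibitem{BHMZ20} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.

\bibitem{CL99} N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. \emph{Annals of Statistics}, 27, 1999.

\bibitem{CMS07} N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem{CM26} Z. Chase and I. Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.

\bibitem{DG22} C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: From realizability to learning in games. \emph{STOC}, 2022.

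\bibitem{FHMM23} Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. \emph{COLT}, 2023.

\bibitem{FRS18} D. Foster, A. Rakhlin and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. \emph{COLT}, 2018.

\bibitem{FS97} Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{JCSS}, 55, 1997.

\bibitem{Han16} S. Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 17, 2016.

\bibitem{HLZ24} S. Hanneke, K. G. Larsen and N. Zhivotovskiy. Revisiting agnostic PAC learning. \emph{FOCS}, 2024.

\bibitem{HLM21} S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. \emph{COLT}, 2021.

\bibitem{JP83} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Annals of Statistics}, 11, 1983.

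\bibitem{KB80} R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34, 1980.

\bibitem{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem{RSS12} A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: From value to algorithms. \emph{NeurIPS}, 2012.

\bibitem{RS14} A. Rakhlin and K. Sridharan. Online non-parametric regression. \emph{COLT}, 2014.

\bibitem{RST15} A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. \emph{JMLR}, 16, 2015.

\bibitem{SST11} N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. \emph{NeurIPS}, 2011.

\end{thebibliography}

\end{document}
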